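# Minimax Bias and Error of One Bounded Imputation Shared by Many Semi-Supervised Treatment Comparisons

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the imputation of an outcome in $[0,1]$ from $n$ randomly reviewed charts among $N$ health records, when the imputed values will be reused in $K$ treatment comparisons. Cheng, Ananthakrishnan and Cai showed how to protect an imputation against misspecification for one comparison. We determine how far such protection can be extended.

The comparisons are weighted averages with bounded weights. The weights, and an initial phenotype whose mean squared error is at most a known $\sigma^2\le1$, are fixed before the review. For $N\ge2n$ and $\log(1+K)\le n\sigma^2$, the smallest bias that imputations in $[0,1]$ can guarantee over all such lists of comparisons has exact order
$$\Big\{\frac{\sigma^2}{n}\log\Big(1+\frac{K}{n\sigma^2}\Big)\Big\}^{1/2}.$$
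A sequence of convex programs attains this order without any model for the outcome. The same imputation estimates the $k$th comparison with mean absolute error at most a constant times $\{\sigma^2n^{-1}\log(2+k/n\sigma^2)\}^{1/2}$, however many comparisons follow it. If $N/n$ exceeds an absolute constant and $\log(1+k)\le n\sigma^2$, this order is also optimal in the worst case. Choosing the charts adaptively can then gain at most a factor of order $\{\log\log(20/\sigma)\}^{1/2}$.

**Key words:** causal inference, discrepancy, imputation, minimax lower bounds, semi-supervised learning, surrogate outcomes.

## 1. Introduction

In studies of electronic health records (EHR), a clinical outcome $Y$ is often confirmed by chart review for a few patients and imputed from codes and notes for the rest. Because review is expensive, the imputed outcome tends to be reused. An indicator of treatment response, for example, may be compared across many pairs of drugs and within many subgroups. Errors in the imputation can bias each of these comparisons.

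For a single average treatment effect (ATE), Cheng, Ananthakrishnan and Cai (2021) gave a remedy. They add the signed inverse probability weight, which they call a utility covariate, to a working imputation model. Inverse probability weighting (IPW) of the imputed outcome then has the same limit as IPW of the true outcome, even if the working model is wrong. With a logistic link the imputations are probabilities, so they can be stored and analyzed like any other phenotype. This raises the question of how many utility covariates one such imputation can accommodate, and at what cost. The restriction to $[0,1]$ is what makes the question nontrivial. Augmented IPW pseudo-outcomes are unbiased for all linear analyses at once (Robins, Rotnitzky and Zhao, 1994; Egami et al., 2023), but they take values of order $N/n$ on the reviewed records.

Several lines of work seek one fit that serves many targets. Covariates of the utility type were used by Bang and Robins (2005) and van der Laan and Rubin (2006). Bickel and Ritov (2003) and Cho et al. (2024) give conditions under which one estimate can be substituted into a fixed class of functionals. For regression fits with a growing number of covariates, Portier and Segers (2019) and Han and Ding (2026) obtain normal limits when that number is $o(n^{1/2})$. Multiaccuracy controls the largest error over a list of weighted averages, at the rate $(n^{-1}\log K)^{1/2}$ for $K$ of them (Hébert-Johnson et al., 2018; Kim et al., 2022; Diana et al., 2022; see Lu, Noarov and Roth, 2026, for the calibrated version). That criterion does not separate a biased analysis from the chance maximum of $K$ unbiased ones. The closest precedent for our question is Abowd et al. (2021), who assess each query separately, as we do. For disjoint counts and their sum under privacy noise, they show that releasing a nonnegative data set costs a logarithmic factor.

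Here we find, up to absolute constants, the smallest worst-case bias and error of a bounded imputation shared by $K$ analyses with bounded weights. The upper bounds hold for all $K$, given a bound $\sigma^2$ on the mean squared error of an initial phenotype. The matching lower bounds require $\log(1+K)\le n\sigma^2$ and $N$ at least a constant multiple of $n$. The governing quantity is $n\sigma^2$. For a binary phenotype with error rate $\sigma^2$, this is the expected number of errors that the review finds. The main technical step is a version of the discrepancy theorem of Spencer (1985) in which a Gaussian vector is moved only slightly in every coordinate.

Sections 2.1–2.2 set up the problem, Sections 2.3–2.4 give the imputation and its guarantees, and Sections 2.5–2.6 give the lower bounds. Section 3 shows that putting all the utility covariates into one logistic model is polynomially worse. Section 4 discusses the scope of the results. Formal statements and proofs are in the Web Appendices.

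## 2. Method

### 2.1 Notation and Sampling Framework

There are $N$ records with outcomes $Y=(Y_1,\dots,Y_N)\in[0,1]^N$. Treatments, baseline covariates and surrogates are observed on all of them. The outcome is observed on a simple random sample $\mathscr L$ of size $n$. We condition on all $N$ records, so expectations refer to the choice of $\mathscr L$ and to any randomization in the method.

For $f\in\mathbb R^N$, write $\mathbb P_Nf=N^{-1}\sum_if_i$ and $\|f\|=(\mathbb P_Nf^2)^{1/2}$. Products of vectors are taken coordinatewise. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

The surrogates enter through an initial phenotype $q\in[0,1]^N$, such as a rule based on billing codes or a model fitted to separate labels. We are given $\sigma\in(0,1]$ with
$$\|Y-q\|\le\sigma.\tag{1}$$
We call $Y$ *admissible* if (1) holds. The choice $\sigma=1$ is always valid. The errors of $q$ may depend on treatments and covariates in any way.

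### 2.2 Target Parameters and the Unbiased Benchmark

Analysis $k=1,\dots,K$ has a utility covariate $U_k=(U_{1k},\dots,U_{Nk})$, computed without the labels in $\mathscr L$. Its target is
$$\Delta_k=\mathbb P_N(U_kY),\qquad |U_{ik}|\le1.\tag{2}$$
For a binary treatment $T_k$ with known or fitted propensity score $\pi_k(X)\in[\epsilon_\pi,1-\epsilon_\pi]$, take
$$U_k=\epsilon_\pi\Big\{\frac{T_k}{\pi_k(X)}-\frac{1-T_k}{1-\pi_k(X)}\Big\}.$$
Then $\Delta_k/\epsilon_\pi$ is the IPW estimate of the ATE that a review of every chart would give. Subgroup contrasts and prevalences also have the form (2). We assume nothing about the relations among the $U_k$.

The augmented estimator
$$\mathbb P_N(U_kq)+n^{-1}\sum_{i\in\mathscr L}U_{ik}(Y_i-q_i)\tag{3}$$
is unbiased for $\Delta_k$ and has variance at most $\sigma^2/n$, whatever the value of $K$.

A *bounded imputation* is any possibly randomized function $\widehat Y\in[0,1]^N$ of the observed data. It gives the estimates $\widehat\Delta_k=\mathbb P_N(U_k\widehat Y)$. As in Cheng et al. (2021), reviewed records also receive imputed values. We ask how nearly a bounded imputation can match (3).

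### 2.3 Shared Robust Imputations

It is convenient first to convert $\mathscr L$ into $n$ independent uniform draws from the records. Put $\mathscr L$ in random order. When $d$ distinct records have been drawn, repeat a uniformly chosen one of them with probability $d/N$, and otherwise take the next unused member of $\mathscr L$.

From these draws form disjoint batches of sizes $m_j=2^{j-1}$ for $j=1,\dots,J$, where $J=\lfloor\log_2(n+1)\rfloor$. Note that $m_J>n/4$. Let $\mathbb P^{(j)}$ denote the average over batch $j$.

List the analyses in order of priority, and define
$$\omega_k=\Big\{1+2\log\max\Big(1,\frac{k}{n\sigma^2}\Big)\Big\}^{1/2},\qquad |v|_\omega=\max_{k\le K}\frac{|v_k|}{\omega_k}.$$
Let $Ay\in\mathbb R^K$ have coordinates $\mathbb P_N(U_ky)$. Starting from $\widetilde Y^0=q$, compute for $j=1,\dots,J$
$$\widehat\theta^{\,j}_k=\mathbb P_N(U_k\widetilde Y^{j-1})+\mathbb P^{(j)}\{U_k(Y-\widetilde Y^{j-1})\},\tag{4}$$
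$$\widetilde Y^j\in\arg\min\big\{|Ay-\widehat\theta^{\,j}|_\omega:\ y\in[0,1]^N,\ \|y-q\|\le2\sigma\big\}.\tag{5}$$
Ties are broken by any fixed rule. The proposed imputation is $\widehat Y=\widetilde Y^J$. Each step is a convex program, and it is a linear program when $\sigma=1$.

Adjusting imputations so that they reproduce unbiased estimates is the idea of calibrated imputation in surveys (Beaumont, 2005). Step (5) also resembles the max-fitting step of Abowd et al. (2021). The difficulty is that $\widehat\theta^{\,j}$ need not equal $Ay$ for any $y\in[0,1]^N$, especially when the outcomes lie at the ends of the interval.

The reason for iterating is as follows. On record $i$, every value between $Y_i$ and $\widetilde Y_i^{j-1}$ lies in $[0,1]$. The room available to absorb sampling noise is therefore proportional to the residual that creates the noise. This room lies on one side of $Y_i$, so using it brings back a fraction of the previous error. Doubling the batch sizes makes these inherited errors summable.

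### 2.4 Bias and Error of $\widehat\Delta_k$

Define
$$b_K=\Big\{\frac{\sigma^2}{n}\log\Big(1+\frac K{n\sigma^2}\Big)\Big\}^{1/2},\qquad r_k=\Big\{\frac{\sigma^2}{n}\log\Big(2+\frac k{n\sigma^2}\Big)\Big\}^{1/2}.$$
Theorem 1 in Web Appendix B shows that, under (1) and (2) alone, the proposed imputation satisfies
$$\max_{k\le K}|\mathbb E\widehat\Delta_k-\Delta_k|\le Cb_K,\qquad \mathbb E|\widehat\Delta_k-\Delta_k|\le Cr_k\quad(k=1,\dots,K).\tag{6}$$

Since $b_K\le K^{1/2}/n$, the bias is negligible relative to $\sigma n^{-1/2}$ whenever $K=o(n\sigma^2)$. The error bound does not involve $K$. The first $n\sigma^2$ analyses have the same order of error as (3), with no logarithmic factor, and each later analysis pays only for its own position in the list.

If a binary phenotype is required, one can draw independent Bernoulli variables with means $\widehat Y_i$. This leaves the bias unchanged and adds at most $N^{-1/2}/2$ to each mean absolute error.

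### 2.5 Optimality under Random Review

Suppose that $N\ge2n$ and
$$\log(1+K)\le n\sigma^2.\tag{7}$$
Theorem 2 in Web Appendix C shows that the bias bound cannot be improved. Together with (6), it gives
$$cb_K\le\sup_{U,q}\ \inf_{\widehat Y}\ \sup_{Y}\ \max_{k\le K}|\mathbb E\widehat\Delta_k-\Delta_k|\le Cb_K.\tag{8}$$
Here $U$ ranges over lists satisfying (2), $\widehat Y$ over all bounded imputations, and $Y$ over admissible outcomes. The lower bound uses only binary outcomes. Its main construction compares $K$ independently randomized treatments within a subgroup where the phenotype is uninformative.

### 2.6 Optimality under Adaptive Review

An investigator could defeat that construction by oversampling the subgroup. We therefore also allow the $n$ charts to be chosen one at a time, using $U$, $q$, the earlier labels and external randomness. This includes every stratified design of size $n$.

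Suppose that (7) holds and that $N\ge C_0n$ for a sufficiently large absolute constant $C_0$. Theorem 3 in Web Appendix C shows that for every binary $q$ there is a list for which every such design and every bounded imputation satisfy
$$\sup_Y\max_{k\le K}\mathbb E|\widehat\Delta_k-\Delta_k|\ge c\Big[\frac{\sigma^2}{n}\log\Big\{2+\frac{K}{n\sigma^2\log(2/\sigma)}\Big\}\Big]^{1/2}.\tag{9}$$

Two conclusions follow under these conditions. First, the right side of (9) is at least $c\sigma n^{-1/2}$, and mean absolute error is at least the absolute bias. Hence (6), (8) and (9) show that the minimax mean absolute error under random review has exact order $r_K$. Applying this to the first $k$ analyses shows that the error bound in (6) is minimax for every initial segment of the list at once.

Second, adaptive review can lower the minimax error by at most a factor $C\{\log\log(20/\sigma)\}^{1/2}$. The factor is bounded if $\sigma$ is bounded away from zero or if $K\ge n\sigma^2\log^2(2/\sigma)$.

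Better surrogates thus have two effects under random review. They reduce the attainable error of every analysis. They also shorten the list over which a bounded imputation can be guaranteed the order of error of (3), since that guarantee holds exactly when $K=O(n\sigma^2)$.

## 3. An Example for the Estimating Equation Approach

The direct extension of Cheng et al. (2021) puts every utility covariate into the logistic imputation model. Let $U_{i1}=1$, so that the first analysis is the prevalence, and write $\mathbf U_i=(U_{i1},\dots,U_{iK})^{\sf T}$. With $g(u)=1/(1+e^{-u})$, this method imputes $g(\widehat\gamma^{\sf T}\mathbf U_i)$, where $\widehat\gamma$ solves
$$n^{-1}\sum_{i\in\mathscr L}\mathbf U_i\{Y_i-g(\gamma^{\sf T}\mathbf U_i)\}=\lambda_n(0,\gamma_2,\dots,\gamma_K)^{\sf T}\tag{10}$$
and $0<\lambda_n=o(n^{-1/2})$.

Those authors consider only fixed dimension, and (10) does not remain optimal as $K$ grows. Proposition 1 in Web Appendix D gives examples with $n^{1/2}<K=o(n)$ in which its bias for the prevalence has magnitude at least $K/(16n)$. The model fits a number of small groups almost perfectly, so the labeled residuals carry almost no trace of the similar groups that the review missed.

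For $K\asymp n^{3/4}$, the bias of (10) is therefore at least of order $n^{-1/4}$. On the same data, (4)–(5) with $\sigma=1$ has bias $O(n^{-5/8})$ and error $O(n^{-1/2})$ for every analysis.

## 4. Discussion

We have determined the worst-case cost of requiring one imputed outcome in $[0,1]$ to serve many analyses. The lower bounds apply to all bounded imputations, so no choice of link, basis or learning algorithm avoids them. An investigator who needs the accuracy of (3) for an arbitrary list much longer than $n\sigma^2$ must leave the interval or correct each analysis separately.

The upper bound is not specific to scalar outcomes. Its proof is unchanged if $Y_i$, $q_i$ and the imputations lie in a known compact convex set of diameter at most one in a finite-dimensional normed space, and each $U_{ik}$ is a linear functional of norm at most one. Taking a probability simplex covers categorical outcomes and the joint imputation of several phenotypes.

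The results have some limits. They concern orders of magnitude, the constants are not optimized, and we make no claim of semiparametric efficiency. The bound $\sigma$ is an input to the method. The targets are full-review estimates, so a causal interpretation needs the usual identification assumptions and suitable weights. Weights that use outcomes, such as those from a double-index propensity score, must be fitted on separate labels. Finally, the lower bounds are for the hardest lists, and we do not know whether adaptive review can realize the iterated logarithmic gain left open by (9).

## Supporting Information

Web Appendix A shows that sampling noise can be absorbed by small changes to every record. Web Appendix B proves the upper bounds, Web Appendix C proves the lower bounds, and Web Appendix D treats the example of Section 3.

The following notation is used in Web Appendices A and B. Comparing the sum with an integral gives
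$$Q:=\sum_{k\le K}e^{1-\omega_k^2}=\sum_{k\le K}\min\{1,(n\sigma^2/k)^2\}\le\min(K,2n\sigma^2).$$
Put
$$\psi(s,\kappa)=\{s\log(e+\kappa/s)\}^{1/2},\qquad \phi(s)=\min\{\psi(s,Q),K^{1/2}\},$$
with value zero at $s=0$. Both functions are nondecreasing and concave in $s$. For $a\ge1$ and $x\ge0$,
$$\log(e+ax)\le(1+\log a)\log(e+x)\le a\log(e+x).\tag{11}$$

We use three standard facts. Let $G,G'$ be independent standard Gaussian vectors in $\mathbb R^m$. Let $f:\mathbb R^m\to\mathbb R^d$ be Lipschitz with $\mathbb Ef(G)=0$, and let $Df$ be its Jacobian, which exists almost everywhere.

- **(G1)** If $d=1$ and $f$ is $L$-Lipschitz, then $\Pr\{|f(G)|\ge t\}\le2e^{-t^2/(2L^2)}$.
- **(G2)** $\mathbb E\|f(G)\|_2^2\le\mathbb E\|Df(G)\|_F^2$, where the norms are the Euclidean and Frobenius norms.
- **(G3)** For convex $\Phi\ge0$, $\mathbb E\Phi\{f(G)\}\le\mathbb E\Phi\{\frac\pi2Df(G)G'\}$.

These are Gaussian concentration, the Gaussian Poincaré inequality (both in Boucheron, Lugosi and Massart, 2013), and the Maurey–Pisier inequality (Pisier, 1986, Theorem 2.2).

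## Web Appendix A: Supporting Lemmas

The proof of the first lemma borrows three ideas. Rothvoss (2017) projects a Gaussian vector onto a convex body to control discrepancy. Lyubarskii and Vershynin (2010) alternate projection with truncation. The sum $Q$ follows the entropy condition of Lovett and Meka (2015). Here (G3) lets us restart the argument on the truncated coordinates.

**Lemma 1.** *Let $M$ be a $K\times m$ matrix with entries in $[-1,1]$ and $\sum_l\max_kM_{kl}^2\le s$. For $\epsilon>0$ define*
$$\Phi_\epsilon(x)=\min_{h\in[-\epsilon,\epsilon]^m}|M(x-h)|_\omega.$$
*If $\epsilon\le1$, then $\mathbb E\Phi_\epsilon(G)\le40\,\phi(s)/\epsilon$.*

*Proof.* The function $\Phi_\epsilon$ is convex, and $\Phi_{a\epsilon}(ax)=a\Phi_\epsilon(x)$ for $a>0$. The case $s=0$ is trivial.

Keep $K$ and $\omega$ fixed. Let $C^*$ be the supremum of $\mathbb E\Phi_\epsilon(G)/\psi(s,Q/\epsilon^2)$ over all $m$, all $s,\epsilon>0$ and all matrices as in the statement. It is finite, because
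$$\mathbb E\Phi_\epsilon(G)\le\mathbb E\|MG\|_\infty\le\{2s\log(2K)\}^{1/2}.$$
Write $\kappa=Q/\epsilon^2$.

*Step 1: projection and truncation.* Fix $t\ge0$. Let $\Pi$ be the Euclidean projection onto the symmetric polyhedron $\{x:|Mx|_\omega\le t\}$. Define
$$v(x)=x-\Pi x,\qquad z_l(x)=\operatorname{sign}\{v_l(x)\}\,(|v_l(x)|-\epsilon/2)_+,\qquad S(x)=\{l:|v_l(x)|>\epsilon/2\}.$$
The maps $\Pi$, $v$ and $z$ are odd and 1-Lipschitz. Since $x=\Pi x+(v-z)+z$ and $\|v-z\|_\infty\le\epsilon/2$,
$$\Phi_\epsilon(x)\le t+\Phi_{\epsilon/2}\{z(x)\}.\tag{12}$$

*Step 2: the number of truncated coordinates.* Call row $k$ active at $x$ if $|(M\Pi x)_k|=t\omega_k$, and let $a(x)$ be the number of active rows. By the optimality conditions for the projection, $v(x)$ lies in the span of the active rows. By continuity, any row active at a point sufficiently near $x$ is also active at $x$. Hence $Dv(x)$, where it exists, has rank at most $a(x)$. Its operator norm is at most one, so (G2) gives
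$$\mathbb E|S(G)|\le4\epsilon^{-2}\,\mathbb E\|v(G)\|_2^2\le4\epsilon^{-2}\,\mathbb Ea(G).\tag{13}$$

We always have $a(G)\le K$. Moreover, $(M\Pi x)_k$ is odd and $s^{1/2}$-Lipschitz in $x$. If $t^2\ge2s$, then (G1) and $\omega_k\ge1$ give
$$\mathbb Ea(G)\le2\sum_ke^{-t^2\omega_k^2/(2s)}\le2Qe^{-t^2/(2s)}.\tag{14}$$

*Step 3: restarting on the truncated coordinates.* Let $I_S$ be the coordinate projection onto $S=S(G)$. The gradient of a Lipschitz function vanishes almost everywhere on its zero set. Therefore $Dz(G)=I_SDv(G)$ almost surely.

Given $G$, the Gaussian vector $Dv(G)G'$ has covariance at most the identity. Adding an independent centered Gaussian vector makes it standard. By (G3) and Jensen's inequality,
$$\mathbb E\Phi_{\epsilon/2}\{z(G)\}\le\mathbb E\Phi_{\epsilon/2}\big(\tfrac\pi2I_SG'\big)=\tfrac\pi2\,\mathbb E\Phi_{\epsilon/\pi}(I_SG').$$
Condition on $G$, restrict $h$ to the coordinates in $S$, and apply the definition of $C^*$ to the columns of $M$ in $S$. These columns satisfy the hypothesis with $|S|$ in place of $s$. By (12) and concavity of $\psi$,
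$$\mathbb E\Phi_\epsilon(G)\le t+\tfrac\pi2\,C^*\,\psi(\mathbb E|S|,\pi^2\kappa).\tag{15}$$

*Step 4: two choices of $t$.* First take $t^2=2s\log(e+800\kappa/s)$. Then (13) and (14) give $\mathbb E|S|\le s/100$. By (11), $t\le4\psi(s,\kappa)$ and
$$\frac\pi2\,\psi\Big(\frac s{100},\pi^2\kappa\Big)\le\frac\pi2\Big\{\frac{1+\log(100\pi^2)}{100}\Big\}^{1/2}\psi(s,\kappa)\le\frac12\psi(s,\kappa).$$
Thus (15) yields $C^*\le4+C^*/2$, so $C^*\le8$. For $\epsilon\le1$, (11) now gives $\mathbb E\Phi_\epsilon(G)\le8\psi(s,Q)/\epsilon$.

Next take $t=0$. Then $\mathbb E|S|\le4K/\epsilon^2$. Using $Q\le K$ and $C^*\le8$ in (15),
$$\mathbb E\Phi_\epsilon(G)\le8\pi\{\log(e+\pi^2/4)\}^{1/2}K^{1/2}/\epsilon\le40K^{1/2}/\epsilon.$$
The two bounds together prove the lemma. $\square$

The next lemma transfers this bound to random sampling, using offset symmetrization as in Liang, Rakhlin and Sridharan (2015).

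**Lemma 2.** *Let $F=(F_1,\dots,F_K)$ with $F_k\in[-1,1]^N$ and $\mathbb P_N\max_kF_k^2\le\tau^2$. Let $\widehat{\mathbb P}$ be the average over $m$ independent uniform draws $I_1,\dots,I_m$ from the records. Then*
$$\mathbb E\min_{h\in[-1/8,1/8]^N}\big|(\widehat{\mathbb P}-\mathbb P_N)F-\mathbb P_N(hF)\big|_\omega\le C\phi(m\tau^2)/m.$$

*Proof.* Let $\mathcal F=\{\sum_ka_kF_k:\sum_k\omega_k|a_k|\le1\}$. By the minimax theorem for bilinear functions on compact convex sets, the minimum equals
$$Z=\max_{f\in\mathcal F}\big\{(\widehat{\mathbb P}-\mathbb P_N)f-\mathbb P_N|f|/8\big\}.$$
Put $\eta=1/17$, $\varphi_1(u)=u$ and $\varphi_2(u)=|u|$. For $d=1,2$ define
$$Z_d=\max_{f\in\mathcal F}\big\{(\widehat{\mathbb P}-\mathbb P_N)\varphi_d(f)-\eta(\widehat{\mathbb P}+\mathbb P_N)|f|\big\}.$$
The definition of $Z_2$ gives $(1-\eta)(\widehat{\mathbb P}+\mathbb P_N)|f|\le2\mathbb P_N|f|+Z_2$. Hence $\eta(\widehat{\mathbb P}+\mathbb P_N)|f|\le\mathbb P_N|f|/8+Z_2/16$, and so $Z\le Z_1+Z_2/16$.

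By Jensen's inequality, replacing $\mathbb P_N$ by the average over an independent sample can only increase $\mathbb EZ_d$. Swapping paired draws between the two samples leaves the penalty unchanged. With independent uniform signs $\varepsilon_l$, it follows that
$$\mathbb EZ_d\le\frac2m\,\mathbb E\max_{f\in\mathcal F}\sum_{l=1}^m\{\varepsilon_l\varphi_d(f_{I_l})-\eta|f_{I_l}|\}.$$

For any real functions $B$ and $u$ on $\mathcal F$,
$$\sup(B+|u|)+\sup(B-|u|)\le\sup(B+u)+\sup(B-u),$$
because $|u(f)|-|u(f')|\le|u(f)-u(f')|$. Applying this to one sign at a time replaces $\varphi_2$ by $\varphi_1$.

Now write $\varepsilon_l=\operatorname{sign}G_l=(\pi/2)^{1/2}\mathbb E(G_l\mid\varepsilon_l)$. Jensen's inequality and the minimax theorem give
$$\mathbb EZ_d\le\frac{(2\pi)^{1/2}}m\,\mathbb E\Phi_{\eta(2/\pi)^{1/2}}(G),$$
where $\Phi$ is defined from the matrix $M_{kl}=F_{I_lk}$. Apply Lemma 1 conditionally on the draws, with $s=\sum_l\max_kF_{I_lk}^2$. Since $\mathbb Es\le m\tau^2$ and $\phi$ is concave and nondecreasing, the result follows. $\square$

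## Web Appendix B: Bias and Error of $\widehat\Delta_k$

**Theorem 1.** *Let $1\le n\le N$ and $K\ge1$, and suppose that (1) and (2) hold. The imputation defined by (4)–(5) satisfies $\widehat\Delta_k-\Delta_k=\zeta_k+R_k$, where*
$$\mathbb E\zeta_k=0,\qquad\mathbb E\zeta_k^2\le\frac{36\sigma^2}n,\qquad\mathbb E\max_{k\le K}\frac{|R_k|}{\omega_k}\le C\min\Big(\frac{\sigma}{n^{1/2}},\frac{K^{1/2}}n\Big).$$
*In particular, (6) holds.*

*Proof.* Let
$$\mathcal W=\{w:\ Y+w\in[0,1]^N,\ \|w\|\le3\sigma\}.$$
This set is convex and is closed under coordinatewise multiplication by elements of $[0,1]^N$. It contains each error vector $w^j=\widetilde Y^j-Y$. By (1), every point of $Y+\mathcal W/3$ is feasible in (5).

For $j\ge1$ put $\zeta^j=\widehat\theta^{\,j}-AY$ and $R^j=A\widetilde Y^j-\widehat\theta^{\,j}$. Then
$$Aw^j=\zeta^j+R^j,\qquad\zeta^j_k=-(\mathbb P^{(j)}-\mathbb P_N)(U_kw^{j-1}).\tag{16}$$
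Let $d_j$ be the larger of the $|\cdot|_\omega$-distances from $\zeta^j$ and from $-\zeta^j$ to $A\mathcal W/3$. Optimality in (5) gives $|R^j|_\omega\le d_j$.

For $j=0$ set $\zeta^0=0$, $R^0=Aw^0$ and $d_0=\sigma$. By (1) and (2), $|R^0|_\omega\le d_0$. For every $j\ge0$ we therefore have
$$\operatorname{dist}_\omega(-Aw^j,\ A\mathcal W/3)\le2d_j.\tag{17}$$

Put $\rho_j=\phi(m_j\sigma^2)/m_j$. Apply Lemma 2 conditionally on the earlier batches, with $F_k=U_kw^{j-1}$ and $\tau=3\sigma$. It provides a random $h\in[-1/8,1/8]^N$ such that
$$t_j:=|\zeta^j-A(hw^{j-1})|_\omega\quad\text{satisfies}\quad\mathbb Et_j\le C_1\rho_j,$$
for an absolute constant $C_1\ge1$.

For either sign,
$$\pm hw^{j-1}=(\tfrac18\pm h)w^{j-1}-\tfrac18w^{j-1}.$$
The first term on the right belongs to $\mathcal W/4$. By (17), the image of the second term under $A$ is within $d_{j-1}/4$ of $A\mathcal W/24$. Since $\mathcal W/4+\mathcal W/24\subset\mathcal W/3$,
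$$d_j\le t_j+d_{j-1}/4.$$
We have $d_0=\sigma\le\phi(\sigma^2)=\rho_1$. Also $\rho_{j-1}\le2\rho_j$, because $\phi$ is nondecreasing. Induction gives $\mathbb Ed_j\le2C_1\rho_j$ for all $j\ge1$.

Take $\zeta=\zeta^J$ and $R=R^J$. Since $n/4<m_J\le n$ and $Q\le2n\sigma^2$,
$$\mathbb E|R|_\omega\le8C_1\phi(n\sigma^2)/n\le C\min(\sigma n^{-1/2},K^{1/2}/n).$$
The last batch is independent of $w^{J-1}$. Thus (16) gives $\mathbb E\zeta_k=0$ and $\mathbb E\zeta_k^2\le9\sigma^2/m_J\le36\sigma^2/n$.

It remains to deduce (6). If $K\le n\sigma^2$, then every $\omega_k$ equals one and $K^{1/2}/n\le Cb_K$. If $K>n\sigma^2$, then $\omega_k\sigma n^{-1/2}\le Cb_K$ for all $k\le K$. This gives the bias bound. The error bound follows from $\omega_k\sigma n^{-1/2}\le Cr_k$. $\square$

## Web Appendix C: Lower Bounds

**Theorem 2.** *Suppose that $N\ge2n$, $\sigma\in(0,1]$ and (7) holds. There are $q$ and $U$ satisfying (2) with the following property. Under random review, every bounded imputation has $\max_k|\mathbb E\widehat\Delta_k-\Delta_k|\ge cb_K$ for some admissible $Y\in\{0,1\}^N$.*

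*Proof.* Put $s=n\sigma^2$, so that $s\ge\log2$. Let $S$ be a set of $N_0$ records, and put $n_0=nN_0/N$. Set $q=1/2$ on $S$, and set $q=Y=U_k=0$ off $S$. Every binary $Y$ of this form is admissible provided $n_0\le4s$.

*Case 1: $\min(K,s)\ge200$.* Let $U_{ik}\in\{-1,1\}$ on $S$, and fix $\delta\in(0,1]$. Under prior $k$, the signs $y_i=2Y_i-1$, $i\in S$, are independent with means $\delta U_{ik}$. Under prior $0$ they are independent with mean zero. Write $\mathbb E_k$ for expectation over both prior $k$ and the review. The likelihood ratio of the observed data, relative to prior $0$, is
$$L_k=\prod_{i\in\mathscr L\cap S}(1+\delta U_{ik}y_i).$$

Put $V_i=K^{-1}\sum_kL_kU_{ik}$. Since $|2\widehat Y_i-1|\le1$,
$$\frac1K\sum_{k=1}^K\mathbb E_k(\Delta_k-\widehat\Delta_k)=\frac1{2N}\sum_{i\in S}\big[\delta-\mathbb E_0\{(2\widehat Y_i-1)V_i\}\big]\ge\frac1{2N}\sum_{i\in S}(\delta-\mathbb E_0|V_i|).\tag{18}$$

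The last expression does not depend on the imputation. We average it over independent uniform signs $U_{ik}$. Given $\mathscr L$ and $y$, the variables $L_kU_{ik}$ are independent across $k$. They have mean $\delta y_iI(i\in\mathscr L)$ and second moment $(1+\delta^2)^{|\mathscr L\cap S|}$.

The expectation of a convex function of a sum is no larger under sampling without replacement than under sampling with replacement (Hoeffding, 1963, Theorem 4). Hence $\mathbb E(1+\delta^2)^{|\mathscr L\cap S|}\le e^{n_0\delta^2}$. The average of $\mathbb E_0|V_i|$ over $U$ is therefore at most
$$\delta n/N+(e^{n_0\delta^2}/K)^{1/2}.$$
If
$$K\delta^2\ge16e^{n_0\delta^2},\tag{19}$$
this is at most $3\delta/4$. Some fixed $U$ then makes the right side of (18) at least $n_0\delta/(8n)$. For that $U$, every bounded imputation has bias of at least this magnitude for some $k$ and some $Y$.

To choose the parameters, put
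$$u=\frac{\min(K,s)}{50},\quad N_0=\Big\lfloor\frac{uN}n\Big\rfloor,\quad x=\max\Big(1,\frac Ks\Big),\quad\ell=1+\frac{\log x}{200},\quad\delta^2=\frac\ell{n_0}.$$
Then $N_0\le N$ and $u/2\le n_0\le u$. If $x=1$, then $\ell=1\le n_0$. If $x>1$, then $\log x\le s$ by (7), so $\ell\le s/100\le n_0$. Thus $\delta\le1$ in both cases.

Condition (19) holds because $K\delta^2\ge K/u=50x\ge16e^\ell$. Finally,
$$(n_0\delta)^2=n_0\ell\ge c\min(K,s)(1+\log x)\ge cs\log(1+K/s),$$
which gives the claim.

*Case 2: $\min(K,s)<200$.* By (7), $K$ is bounded by an absolute constant, so $b_K\le C/n$. Take $N_0=\lfloor N/(2n)\rfloor\ge N/(4n)$ and $U_k=1$ on $S$. Compare the outcome equal to $0$ on $S$ with the outcome equal to $1$ on $S$.

Their targets differ by $N_0/N$. The observed data agree unless the review meets $S$, which has probability at most $1/2$. Since $\widehat\Delta_1\in[0,N_0/N]$, its two expectations differ by at most $N_0/(2N)$. One of the two biases therefore has magnitude at least $N_0/(4N)\ge1/(16n)$. $\square$

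**Theorem 3.** *There is an absolute constant $C_0$ such that the following holds when $N\ge C_0n$, $\sigma\in(0,1]$ and (7) holds. For every $q\in\{0,1\}^N$ there is a list with $U_{ik}\in\{-1,1\}$ for which every adaptive review of $n$ charts and every bounded imputation satisfy (9). The supremum may be restricted to admissible binary outcomes.*

*Proof.* Wherever $q_i=1$, replace $(Y_i,\widehat Y_i,U_{ik})$ by $(1-Y_i,1-\widehat Y_i,-U_{ik})$. This preserves every estimation error, so we may assume $q=0$. A binary $Y$ is then admissible when $\mathbb P_NY\le\sigma^2$. We may also assume that the $n$ reviewed charts are distinct.

Set $U_{i1}=1$ and
$$p=\frac{\sigma^2}{40},\qquad x=\frac K{np\log(1/p)},\qquad\ell=\begin{cases}(\log x)/200,&x\ge e^{200},\\1/100,&x<e^{200},\end{cases}\qquad\delta^2=\frac\ell{np}.$$
Since $n\sigma^2\ge\log2$, we have $x\le16K$. Then (7) gives $\log x\le5n\sigma^2$, so $\delta\le1$ in both cases.

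We show that the worst-case error exceeds $p\delta/160=(p\ell/n)^{1/2}/160$. This implies (9), because $\log(2+x)\le C\ell$ and $x\ge K/\{n\sigma^2\log(2/\sigma)\}$.

*Step 1: a consequence of small error.* Fix any list of signs with $U_1=1$. Suppose that a procedure has mean absolute error at most $p\delta/160$ for every analysis and every admissible binary $Y$.

Under $\Pr_k$, let the $Y_i$ be independent Bernoulli variables with means $p(1+\delta U_{ik})$. Under $\Pr_0$, let their means be $p$. For $k\ge1$, each of the following events has $\Pr_k$-probability at most $1/20$:

- $Y$ is not admissible;
- $|\Delta_k-p\,\mathbb P_NU_k-p\delta|>p\delta/8$;
- $Y$ is admissible and $|\widehat\Delta_k-\Delta_k|>p\delta/8$;
- $Y$ is admissible and $|\widehat\Delta_1-\Delta_1|>p\delta/8$.

For the second event, Chebyshev's inequality gives the bound $128n/(N\ell)$, which is at most $1/20$ when $C_0$ is large. The other three bounds follow from Markov's inequality. Hence the event
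$$\mathcal E_k=\big\{\mathbb P_N\widehat Y\le2\sigma^2,\ \ \mathbb P_N\{U_k(\widehat Y-p)\}\ge3p\delta/4\big\}$$
has $\Pr_k(\mathcal E_k)\ge4/5$.

The likelihood ratio of the observed data under $\Pr_k$, relative to $\Pr_0$, has one factor for each reviewed chart. Whichever chart is chosen, that factor has conditional second moment $1+p\delta^2/(1-p)$ under $\Pr_0$. The whole ratio thus has second moment at most $e^{2\ell}$. By the Cauchy–Schwarz inequality,
$$\Pr\nolimits_0(\mathcal E_k)\ge0.64\,e^{-2\ell}.\tag{20}$$

*Step 2: the case $x<e^{200}$.* The same Markov and Chebyshev bounds under $\Pr_0$ show that $\widehat\Delta_1\le p+p\delta/4$ with probability at least $4/5$. Hence $\Pr_0(\mathcal E_1)\le1/5$. This contradicts (20) with $\ell=1/100$.

*Step 3: the case $x\ge e^{200}$.* Now $\ell\ge1$ and $K\ge2$. We choose the list so that few of the events $\mathcal E_k$ can occur together. Put
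$$\tau=\delta/324,\qquad j=\lceil2\tau^{-2}\log(1/p)\rceil,\qquad\text{so that}\qquad\frac{x\ell}{3\cdot324^2}\le\frac Kj\le x\ell.\tag{21}$$

Draw the $U_{ik}$, $k\ge2$, as independent uniform signs. For a set $\mathcal D\subset\{2,\dots,K\}$ of size $j$, let
$$\bar U_i=j^{-1}\sum_{k\in\mathcal D}U_{ik},\qquad Z_i=(|\bar U_i|-\tau)_+.$$
Since $\mathbb Ee^{\lambda\bar U_i}\le e^{\lambda^2/(2j)}$ for all $\lambda$, we have $\mathbb Ee^{j\tau Z_i}\le1+2e^{-j\tau^2/2}\le1+2p$. Therefore
$$\Pr(\mathbb P_NZ\ge p\delta/4)\le\exp(2Np-81Npj\tau^2)\le\exp\Big(-\frac{80}{324^2}\,\frac Nn\,\ell j\Big).$$
There are at most $(eK/j)^j\le e^{202\ell j}$ sets $\mathcal D$. If $C_0$ is large, some fixed list therefore has $\mathbb P_NZ<p\delta/4$ for all of them. This list does not depend on the procedure.

If $\mathcal E_k$ occurred for every $k$ in such a set $\mathcal D$, averaging over $\mathcal D$ would give
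$$\frac{3p\delta}4\le\mathbb P_N\{\bar U(\widehat Y-p)\}\le\tau\,\mathbb P_N|\widehat Y-p|+\mathbb P_NZ<81p\tau+\frac{p\delta}4=\frac{p\delta}2,$$
which is impossible. So fewer than $j$ of $\mathcal E_2,\dots,\mathcal E_K$ occur. Summing (20) gives
$$j\ge0.64(K-1)e^{-2\ell}\ge0.32\,Kx^{-1/100}.$$
For $x\ge e^{200}$, this contradicts the lower bound on $K/j$ in (21). $\square$

## Web Appendix D: Bias of the Estimating Equation Approach

**Proposition 1.** *Let $D=K-1$ be a power of two with $n^{1/2}\le D=o(n)$. Let $N\ge2n$ be a multiple of $n$, and let $0<\lambda_n=o(n^{-1/2})$. There are $Y\in[0,1]^N$ and a list satisfying (2), with $U_1=1$, for which the imputation from (10) has $\mathbb E\widehat\Delta_1-\Delta_1\le-K/(16n)$ for all large $n$. When (10) has no solution, the imputation may be any vector in $[0,1]^N$.*

*Proof.* Form $D$ disjoint cells of $N/n$ records each. Let $H$ be a $D\times D$ sign matrix with $HH^{\sf T}=DI$. In cell $j$, set $Y_i=1$ and let $(U_{i2},\dots,U_{iK})$ be row $j$ of $H$. Outside the cells, set $Y_i=1/2$ and $U_{i2}=\dots=U_{iK}=0$.

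Let $n_j$ count the labels in cell $j$, and let $n_0$ count those outside the cells. The count $n-n_0$ has mean $D$ and variance at most $D$. By Chebyshev's inequality, $\Pr(n_0<n/2)=O(D/n^2)$. When $n_0\ge n/2$, equation (10) is the first-order condition of a strictly convex coercive criterion, so it has a unique solution.

Put $\beta=H(\widehat\gamma_2,\dots,\widehat\gamma_K)^{\sf T}$ and $\tau=n\lambda_n/D$, so that $\tau\to0$. Let $e_j=n_j\{1-g(\widehat\gamma_1+\beta_j)\}$ be the sum of the labeled residuals in cell $j$. Multiplying the last $D$ equations of (10) by $H$, and using the first equation, gives
$$e_j=\tau\beta_j,\qquad n_0\{g(\widehat\gamma_1)-1/2\}=\sum_{j=1}^De_j.$$
Since $e_j\ge0$, we have $\beta_j\ge0$ and $\widehat\gamma_1\ge0$. Consequently $e_j^2\le\tau\beta_jn_je^{-\beta_j}\le\tau n_j$. As $n_j$ is an integer, $e_j\le\tau^{1/2}n_j$, and so
$$0\le g(\widehat\gamma_1)-1/2\le2\tau^{1/2}(n-n_0)/n.$$

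A cell with no label has $\beta_j=0$, and the imputation error is negative in every cell. If $D_0$ cells have no label, it follows that
$$\widehat\Delta_1-\Delta_1\le\{g(\widehat\gamma_1)-1/2\}-D_0/(2n).$$
Since $N\ge2n$, each cell is missed with probability at least $(1-2/n)^n$. Taking expectations,
$$\mathbb E\widehat\Delta_1-\Delta_1\le-\{e^{-2}/2-o(1)\}D/n.$$
The result follows because $e^{-2}/2>1/16$. $\square$
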